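# A SHORT PROOF OF THE OPTIMALITY CONDITIONS AND OF TERMINATION IN SEARCH FOR A MOVING TARGET WITH NO TIME INFORMATION

Claude

*Autonomous unpublished manuscript*

*Abstract* This paper revisits the network search problem of Hohzaki, Iida and Teramoto, in which detection is exponential and the value of a detection does not increase along a target path. Those authors characterized the optimal allocations of effort and proposed an algorithm for computing one. We give short, self-contained proofs of both results under their assumptions. The characterization follows from an explicit formula for the multiplier. The validity of the algorithm follows from two inequalities: if the total error in its stopping test is $\delta$, the next step gains at least a constant times $\delta^2$, and the optimal reward exceeds the current one by at most a constant times $\delta$. The constants depend on the instance. An example shows that the tolerance of the stopping test is not itself a bound on the distance to an optimum.

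## 1. Introduction

This paper concerns a searcher who knows the possible routes of a target but not its timetable. Hohzaki, Iida and Teramoto [2] formulated the maximization of the expected reward as a concave program and stated two theorems. The first gives necessary and sufficient conditions for optimality, in the tradition of Brown [1], and is derived from the Kuhn–Tucker theorem. The second says that an algorithm built on these conditions terminates with a solution that is optimal within a given total error. Its proof in [2] establishes feasibility and strict ascent, but strict ascent alone does not imply that the stopping test is ever met.

General convergence theory offers a way to complete that proof, because the algorithm is a Jacobi method with line search. Patriksson [6] and Yang and Pesavento [10] showed, for broad classes of such methods, that limit points are stationary. To deduce termination, one then passes to the limit in the auxiliary problem that defines the search direction. Scutari et al. [7] treated products of feasible sets, with a Lipschitz gradient, a quadratic bound on the directional derivative and a Lipschitz estimate for the auxiliary solution.

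Our purpose is to prove both theorems directly. We use concavity, one-variable calculus and the attainment of extrema on compact sets. We need no multiplier theorem, no limit points of the iterates, no continuity of the search direction and no Lipschitz constant for the full gradient. We also avoid the strict concavity asserted in [2], which can fail. The proof yields bounds on the number of iterations and on the reward lost.

The individual ideas are known. Testing optimality at the vertices of a simplex and then averaging is classical in experimental design (Whittle [9]), and Section 3 applies that argument. The averaging step $1/n$ was used under a single budget by Jindal et al. [4], whose algorithm is the closest relative of the one studied here. Lee and Park [5] use convexity in the same way to estimate the progress of a block Jacobi method. Pairing the progress of a step with a bound on the remaining gap is a standard scheme (Hong et al. [3]), and Washburn [8] obtained upper bounds for moving-target search from feasible plans. Our contribution is to combine these ideas so that the analysis of the algorithm reduces to two displayed inequalities.

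The next section describes the model. Section 3 proves the optimality conditions, and Section 4 proves the validity of the algorithm. Section 5 gives an example that clarifies the meaning of the tolerance.

## 2. Search Model and Formulation

The assumptions are those of [2]. As there, arcs that lie on no path or allow no detection have been deleted.

- (1) The network has arcs $1,\dots,n$. The target chooses a path $l$ from a finite set $\Omega$ with probability $\pi(l)>0$. Path $l$ is a sequence of distinct arcs $l(1),\dots,l(m_l)$, and every arc lies on some path.
- (2) Given a budget $M>0$, the searcher chooses a plan in $\Phi_M=\{\varphi\in\mathbb R^n \mid \varphi_k\ge0,\ \sum_k\varphi_k\le M\}$.
- (3) A target crossing arc $k$ is detected there with probability $1-\exp(-\alpha_k\varphi_k)$, independently of the other arcs, where $\alpha_k>0$.
- (4) Effort on arc $k$ costs $C_k\ge0$ per unit, and a first detection there earns $V_k>0$. The values $V_k$ are non-increasing along every path.

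Let $S_{li}=\{l(1),\dots,l(i)\}$ and $P(l,i)=1-\exp(-\sum_{j\in S_{li}}\alpha_j\varphi_j)$, with $P(l,0)=0$. Put $w_{li}=\pi(l)(V_{l(i)}-V_{l(i+1)})\ge0$, where $V_{l(m_l+1)}$ means $0$, and put $W=\sum_{l,i}w_{li}$. Summation by parts gives the expected reward as

$$
\begin{aligned}
R(\varphi)&=\sum_{l\in\Omega}\pi(l)\sum_{i=1}^{m_l}V_{l(i)}\bigl(P(l,i)-P(l,i-1)\bigr)-\sum_kC_k\varphi_k\\
&=W-\sum_{l,i}w_{li}\exp\Bigl(-\sum_{j\in S_{li}}\alpha_j\varphi_j\Bigr)-\sum_kC_k\varphi_k .
\end{aligned}\tag{1}
$$

The problem is to attain $R^*=\max_{\Phi_M}R$. By (1), $R(0)=0$ and $R^*\le W$. Also by (1), $R$ is smooth and concave on all of $\mathbb R^n$, so

$$R(x)-R(\varphi)\le\nabla R(\varphi)\cdot(x-\varphi).\tag{2}$$

For a given $\varphi$, let $f_k(t)$ be the value of $R$ when $\varphi_k$ alone is replaced by $t$. Then

$$f_k'(t)=A_k(\varphi)e^{-\alpha_kt}-C_k,\qquad
A_k(\varphi)=\alpha_k\sum_{(l,i):\,k\in S_{li}}w_{li}\exp\Bigl(-\sum_{j\in S_{li}\setminus\{k\}}\alpha_j\varphi_j\Bigr).\tag{3}$$

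This $A_k$ is the function in Eq. (8) of [2]. On $\Phi_M$ we have $0<A_k\le\alpha_kW$. Positivity holds because $k$ lies on some path $l$ and $w_{lm_l}>0$.

## 3. Necessary and Sufficient Conditions for Optimality

The following is Theorem 1 of [2].

**Theorem 1** *Under assumptions (1)–(4), a plan $\varphi\in\Phi_M$ is optimal if and only if some $\mu\ge0$ satisfies*

$$A_k(\varphi)e^{-\alpha_k\varphi_k}-C_k=\mu\quad\text{whenever }\varphi_k>0,\tag{4}$$

$$A_k(\varphi)-C_k\le\mu\quad\text{whenever }\varphi_k=0,\tag{5}$$

$$\textstyle\sum_k\varphi_k=M\quad\text{if }\mu>0.\tag{6}$$

**Proof.** Let $g=\nabla R(\varphi)$. By (3), the left sides of (4) and (5) equal $g_k$. If the conditions hold, then $g\cdot x\le\mu M=g\cdot\varphi$ for all $x\in\Phi_M$, and $\varphi$ is optimal by (2).

Conversely, let $\varphi$ be optimal and define $\mu=g\cdot\varphi/M$. Write $\mathbf e_k$ for the $k$th unit vector. The derivatives of $R$ from $\varphi$ toward the feasible points $0$ and $M\mathbf e_k$ are $-M\mu$ and $M(g_k-\mu)$. None is positive, so $\mu\ge0$ and $g_k\le\mu$. Hence every term on the left of the identity

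$$\sum_k\varphi_k(\mu-g_k)+\mu\Bigl(M-\sum_k\varphi_k\Bigr)=0$$

is non-negative and must vanish. This gives (4)–(6). **Q.E.D.**

## 4. Validity of the Method

Write $[s]^+=\max\{0,s\}$ and define

$$T_k(\mu;\varphi)=\frac1{\alpha_k}\Bigl[\log\frac{A_k(\varphi)}{\mu+C_k}\Bigr]^+,\qquad \rho(\mu;\varphi)=\sum_kT_k(\mu;\varphi),$$

with $T_k=+\infty$ if $\mu+C_k=0$. Conditions (4) and (5) say exactly that $\varphi_k=T_k(\mu;\varphi)$ for all $k$. Algorithm A0 of [2] runs until the *total error* $\delta$ in these equations falls below a tolerance.

**(Step1)** Choose $\varepsilon>0$ and start from $\varphi=0$.

**(Step2)** Take $\mu=0$ if $\rho(0;\varphi)\le M$, and otherwise take $\mu>0$ with $\rho(\mu;\varphi)=M$. Put $\psi_k=T_k(\mu;\varphi)$, $d=\psi-\varphi$ and $\delta=\sum_k|d_k|$.

**(Step3)** If $\delta<\varepsilon$, stop and return $\varphi$.

**(Step4)** Replace $\varphi$ by a point maximizing $R$ on $\{\varphi+\theta d\mid 0\le\theta\le\bar\theta\}$, and go to (Step2).

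Here $\bar\theta$ may be either $1$ or the largest feasible step, which is the quantity given by Eqs. (21) and (22) of [2]. The proof covers both choices.

We need two constants $a,b>0$, depending only on the instance, such that

$$a\le-f_k''(t)\le b,\qquad |f_k'(t)|\le b\qquad(\varphi\in\Phi_M,\ 0\le t\le M,\ 1\le k\le n).\tag{7}$$

By (3), we may take $b=\max_k\max\{\alpha_kW,\alpha_k^2W,C_k\}$. For $a$ we take the least value of the positive continuous functions $\alpha_kA_k(\varphi)e^{-\alpha_kM}$ on $\Phi_M$.

The next theorem is Theorem 2 of [2], with quantitative bounds added.

**Theorem 2** *Under assumptions (1)–(4), for every $\varepsilon>0$, Algorithm A0 stops after at most $2n^2W/(a\varepsilon^2)$ line searches. It returns a feasible plan $\varphi$ whose total error is less than $\varepsilon$ and for which*

$$R^*-R(\varphi)\le(M+1)b\,\varepsilon .$$

*For a fixed instance, the distance from this plan to the set of optimal plans tends to zero as $\varepsilon\to0$.*

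**Proof.** Let $\varphi\in\Phi_M$. The multiplier in (Step2) exists because $\rho(\cdot\,;\varphi):[0,\infty)\to[0,\infty]$ is continuous and vanishes for large $\mu$. By construction $\psi\in\Phi_M$. Thus $\bar\theta\ge1$, and (Step4) preserves feasibility.

Put $h_k=f_k'(\psi_k)=\min\{\mu,A_k(\varphi)-C_k\}$. Then $h_k\le\mu$, with equality if $\psi_k>0$, and $\mu\sum_k\psi_k=\mu M$. Therefore

$$h\cdot x\le\mu M=h\cdot\psi\qquad(x\in\Phi_M).\tag{8}$$

In particular, $h\cdot d\ge0$.

*Termination.* The point $\varphi+d/n$ is the average of the $n$ points $\varphi+d_k\mathbf e_k$. Concavity on $\mathbb R^n$, Taylor's formula at $\psi_k$ with (7), and $\sum_kd_k^2\ge\delta^2/n$ give, in turn,

$$R\Bigl(\varphi+\frac dn\Bigr)-R(\varphi)\ \ge\ \frac1n\sum_k\bigl(f_k(\psi_k)-f_k(\varphi_k)\bigr)\ \ge\ \frac1n\sum_k\Bigl(h_kd_k+\frac a2d_k^2\Bigr)\ \ge\ \frac{a\delta^2}{2n^2}.\tag{9}$$

The step $\theta=1/n$ is available in every line search, so each one gains at least $a\varepsilon^2/(2n^2)$. The reward starts at $0$ and never exceeds $W$, which gives the bound on their number.

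*Accuracy.* Let $g=\nabla R(\varphi)$, so that $g_k=f_k'(\varphi_k)$. By (7), $|h_k|\le b$ and $|g_k-h_k|\le b|d_k|$. Any $x\in\Phi_M$ has $|x_k-\varphi_k|\le M$, so (2) and (8) give

$$R(x)-R(\varphi)\ \le\ h\cdot(x-\psi)+h\cdot d+(g-h)\cdot(x-\varphi)\ \le\ 0+b\delta+Mb\delta.\tag{10}$$

On termination $\delta<\varepsilon$, and the bound on the reward follows.

Finally, fix $r>0$. The feasible plans at distance at least $r$ from the optimal set form a compact set, on which $R\le R^*-\gamma$ for some $\gamma>0$. None of them can be returned once $(M+1)b\varepsilon<\gamma$. **Q.E.D.**

The proof does not use Theorem 1. It uses the line search only to obtain a feasible point at least as good as $\varphi+d/n$. Theorem 2 therefore also holds, with the same bound on the number of updates, when the line search is replaced by the fixed step $1/n$.

## 5. Numerical Example

The tolerance in [2] is imposed on the total error $\delta$. The following example, which the proofs do not use, shows that $\varepsilon$ itself bounds neither the distance to an optimum nor the reward lost.

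Take a single path consisting of arcs $1$ and $2$, with $M=2$, $\alpha_1=\alpha_2=1$, $C_1=C_2=0$, $V_1=e^\eta$ and $V_2=1$, where $\eta\ge0$. Then

$$R(\varphi)=e^\eta-(e^\eta-1)e^{-\varphi_1}-e^{-\varphi_1-\varphi_2},\qquad A_1=e^\eta-1+e^{-\varphi_2},\qquad A_2=e^{-\varphi_1}.$$

**(1) The case $\eta=0$.** Every plan that exhausts the budget is optimal. Thus $R$ need not be strictly concave, and the optimum need not be unique.

**(2) The case $\eta=0.01$, $\varepsilon=0.03$.** The unique optimum is $(2,0)$. Whenever $|\log(A_1/A_2)|<2$, (Step2) gives $\psi_1+\psi_2=2$ and $\psi_1-\psi_2=\log(A_1/A_2)$. From $\varphi=0$ it gives $\psi=(1.005,0.995)$. The line search moves to this point, since $R$ increases along the ray and $\bar\theta=1$. At the next test,

$$\delta=\log\bigl(1+(e^{0.01}-1)e^{0.995}\bigr)<0.028<\varepsilon .$$

The algorithm therefore stops at $\ell_1$-distance $1.99$ from the optimum. Multiplying $V_1$ and $V_2$ by a common factor leaves the iterates unchanged and makes the lost reward as large as we wish. A factor depending on the instance is thus unavoidable in the reward bound of Theorem 2.

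## 6. Conclusions

We have proved both theorems of [2] under the original assumptions, allowing zero costs, an unexhausted budget and non-unique optima. The optimal multiplier is $\varphi\cdot\nabla R(\varphi)/M$, which makes a multiplier theorem unnecessary. For the algorithm, the choice of $\psi$ enters only through its feasibility and inequality (8). Inequality (9) then gives termination, and inequality (10) gives accuracy.
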